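# A short proof that minor-free metrics are approximated by tree metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Konjevod, Ravi and Salman showed that a connected graph with no $K_{s,s}$ minor, edge lengths at least 1 and diameter $D\ge 2$ can be probabilistically approximated by tree metrics with distortion $O(s^3\log D)$. Their argument rests on the decomposition theorem of Klein, Plotkin and Rao. We give a short, self-contained proof, with $s^2$ in place of $s^3$. Its main ingredient is a partitioning procedure that deletes one ball in each round, in such a way that the deleted balls form a clique minor. A single invariant then bounds the number of rounds. We also include a brief proof of the $\Omega(\log D)$ lower bound for the square grid.

*Keywords:* Algorithms; Tree metrics; Excluded minors; Planar graphs; Probabilistic partitions

## 1. Introduction

### 1.1. Approximation by tree metrics

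Many optimization problems are easy on trees, so it is useful to replace a metric by a random tree metric that never shortens a distance and stretches each distance little in expectation. Alon et al. [2] gave the first general bounds for such approximations. Bartal [5] showed how to build the tree from random partitions into clusters of small diameter, and Fakcharoenphol, Rao and Talwar [7] obtained the optimal distortion $O(\log n)$ for $n$-point metrics.

Konjevod, Ravi and Salman [13] proved that, when a fixed minor is excluded and edges have length at least 1, the distortion is at most logarithmic in the diameter. The difficult step, which they take from Klein, Plotkin and Rao [12], is the existence of good partitions. We know of two routes to such partitions.

The first route cuts the graph into breadth-first layers and repeats this inside each piece. The analysis of [12] was sharpened by Fakcharoenphol and Talwar [8] and streamlined by Lee [14], whose proof is the simplest earlier one we know. These arguments start from vertices that are far apart and assemble a minor backwards through the rounds. The work lies in extending its branch sets by paths while keeping them disjoint.

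The second route, due to Abraham et al. [1], maintains a clique minor as the algorithm runs, following Andreae [4] (see also [3]). The minor is now evident, but the number of rounds is unbounded and the branch sets must be partitioned again. The analysis uses nets, truncated exponential radii and a potential function. For graphs without a $K_h$ minor, this route improves the parameter $\beta$ of Definition 2.3 from the $O(h^2)$ of [8] to $O(h)$. Conroy and Filtser [6] developed it further to reach the optimal $O(\log h)$.

### 1.2. Results

We prove that a connected graph with no $K_h$ minor, edge lengths at least 1 and diameter $D\ge1$ is approximated by $k$-HSTs (defined in Section 2) with distortion at most $8h^2k(1+\log_k D)$, for every $k\ge2$. Taking $h=2s$ gives the main theorem of [13], with $s^2$ in place of $s^3$. The proof uses no outside results.

The new step is in Section 3. We cut a piece into layers, but we do not confine the next search to a layer. Instead we delete only a ball around the root, which in round $i$ stops $i$ layers short of the piece. This margin protects the short paths from the piece to the balls deleted earlier. The root has such paths too, so the new ball is adjacent to all the earlier ones. Each round therefore enlarges a clique minor, and there are at most $h-1$ rounds. We need no far-apart vertices, no backward construction and no second partitioning phase. The resulting bound $\beta=O(h^2)$ equals that of [8] and is weaker than those of [1,6]; the contribution is the proof.

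Several ingredients have precedents. Randomly shifted layers come from [12,13], and the growing clique minor from [1,3,4]. Our invariant can be read as a version, for thick layers, of Wagner's observation [16] that a breadth-first layer of a $K_h$-minor-free graph has no $K_{h-1}$ minor. Inner balls separated from a layer by a margin appear in a construction of Hickingbotham, Illingworth, Micek and Walczak for fat minors (see [17, Lemma 5]). There the margins shrink from round to round, and the balls are kept apart and joined by walks afterwards. Illingworth et al. [10, Section 8.2] also combine repeated layerings with a clique minor, to bound a different parameter.

Section 2 contains the standard passage from partitions to trees [5,13]. Sections 4 and 5 give short proofs of the two companion results of [13]: the lower bound for the grid, and the removal of the added tree nodes. The main theorem does not depend on them.

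## 2. From weak partitions to tree metrics

Throughout, $G=(V,E)$ is a finite connected graph with at least two vertices and positive edge lengths $w_e$, and $D$ is its diameter. For a subgraph $H$, we write $d_H$ for its shortest-path distance and $B_H(u,\rho)=\{x\in V(H): d_H(u,x)\le\rho\}$.

**Definition 2.1.** A weighted tree $T$ whose nodes include $V$ *dominates* $G$ if $d_T(u,v)\ge d_G(u,v)$ for all $u,v\in V$. A random dominating tree *approximates $G$ with distortion $\alpha$* if $\mathbf E[d_T(u,v)]\le\alpha\, d_G(u,v)$ for all $u,v\in V$.

**Definition 2.2** [5]. For $k>1$, a *$k$-HST* is a rooted weighted tree in which each node is equally far from all its children, and edge lengths drop by a factor of at least $k$ at each step away from the root.

**Definition 2.3.** A *$(\Delta,\beta)$-weak partition* of $G$ is a random partition of $V$ into clusters such that

1. $d_G(u,v)\le\Delta$ whenever $u$ and $v$ share a cluster, and
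2. each edge $e$ is *cut*, meaning that its ends lie in different clusters, with probability at most $\beta w_e/\Delta$.

**Theorem 2.4.** *Suppose that all edge lengths are at least 1 and that $G$ has a $(\Delta,\beta)$-weak partition for every $\Delta>0$. Then, for every $k\ge2$, a random $k$-HST of diameter at most $2D$ approximates $G$ with distortion $2\beta k(1+\log_k D)$.*

**Proof.** Put $\Delta_j=D/k^j$ and $m=1+\lfloor\log_k D\rfloor$. Let $P_0=\{V\}$, and for $j=1,\dots,m$ draw a $(\Delta_j,\beta)$-weak partition $P_j$. The nodes of $T$ at depth $j$ are the classes of the common refinement of $P_0,\dots,P_j$. Join each node at depth $j\ge1$ to the node at depth $j-1$ that contains it, by an edge of length $\Delta_{j-1}/2$. This is a $k$-HST. Since $\Delta_m<1$, its leaves are singletons, and we identify them with the vertices of $G$.

If $P_j$ is the first partition to separate $u$ from $v$, then
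$$d_G(u,v)\le\Delta_{j-1}\le d_T(u,v)=\Delta_{j-1}+\dots+\Delta_{m-1}\le 2k\Delta_j .$$
So $T$ dominates $G$ and has diameter at most $2D$. For an edge $e=uv$,
$$\mathbf E[d_T(u,v)]\le\sum_{j=1}^m 2k\Delta_j\cdot\frac{\beta w_e}{\Delta_j}=2\beta km\,w_e .$$
For an arbitrary pair, sum this bound along a shortest path of $G$. $\square$

## 3. Weak partitions of graphs without $K_h$ minors

A vertex set is *connected* if it is nonempty and induces a connected subgraph. Two disjoint sets are *adjacent* if an edge of $G$ joins them. A *$K_i$-model* is a family of $i$ disjoint, connected, pairwise adjacent sets. Thus $G$ has a $K_h$ minor exactly when it has a $K_h$-model.

The following procedure allows arbitrary positive edge lengths. It receives an induced subgraph $H$ of $G$, a connected set $U\subseteq V(H)$ to be partitioned, and a round number $i$. The first call is $\mathrm{Split}(V,G,0)$.

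> **Split**$(U,H,i)$
>
> Pick any root $r\in U$, and draw $\theta\in[0,1)$ uniformly. Give each $x\in V(H)$ the *level* $\ell(x)=\lfloor d_H(r,x)+\theta\rfloor$, or $\infty$ if $x$ is unreachable from $r$.
>
> For each integer $t$ and each component $U'$ of the subgraph induced by $\{u\in U:\ell(u)=t\}$:
>
> - if $t\le 2i$, output $U'$ as a cluster;
> - otherwise, let $S=\{x\in V(H):\ell(x)<t-i\}$ and call $\mathrm{Split}(U',H-S,i+1)$.

Each recursive call has its own graph $H-S$, so the deletion does not affect other pieces. Since $U$ is connected, its vertices have finite levels and the sets $U'$ partition it. Note that $\ell(r)=0$, and that vertices within distance $i$ in $H$ have levels differing by at most $i$.

**Lemma 3.1.** *In every call $\mathrm{Split}(U,H,i)$ there is a $K_i$-model $S_1,\dots,S_i$, disjoint from $H$, such that for every $u\in U$ the ball $B_H(u,i)$ is adjacent to each $S_j$.*

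**Proof.** The claim is vacuous for $i=0$. Suppose it holds for a call that goes on to call $\mathrm{Split}(U',H-S,i+1)$, where $U'$ has level $t>2i$. We show that $S_{i+1}=S$ extends the model as required. Let $u\in U'$.

*The set $S$ is connected and adjacent to $S_1,\dots,S_i$.* It is connected because levels do not increase along a shortest path to $r$. It contains $B_H(r,i)$, whose levels are at most $i<t-i$. This ball is adjacent to each $S_j$ because $r\in U$.

*The ball $B_{H-S}(u,i+1)$ is adjacent to $S_1,\dots,S_i$.* All levels in $B_H(u,i)$ are at least $t-i$, so $B_H(u,i)$ avoids $S$. It is therefore contained in $B_{H-S}(u,i+1)$.

*The ball $B_{H-S}(u,i+1)$ is adjacent to $S$.* Follow a shortest path in $H$ from $u$ to $r$, and let $x$ be the vertex just before the path first enters $S$. Since $\ell(u)=t$ and $\ell(x)\ge t-i$,
$$d_{H-S}(u,x)=d_H(r,u)-d_H(r,x)<(t+1-\theta)-(t-i-\theta)=i+1. \qquad\square$$

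**Theorem 3.2.** *If $G$ has no $K_h$ minor, then for every $\Delta>0$ it has a $(\Delta,4h^2)$-weak partition, which can be sampled in polynomial time.*

**Proof.** Definition 2.3 is unchanged when $\Delta$ and all lengths are scaled together, so assume that $\Delta=4h$. Run $\mathrm{Split}(V,G,0)$.

In any call, the sets $S_1,\dots,S_i$ of Lemma 3.1 and the ball $B_H(r,i)$ form a $K_{i+1}$-model. Hence $i\le h-2$, and the procedure ends with a partition of $V$. A cluster output in round $i$ has level at most $2i$, so it lies within distance $2i+1<2h$ of the root. Any two of its vertices are thus within distance $\Delta$ in $G$.

The sets $U$ of one round are disjoint, so in each round at most one call has both ends of a given edge $e$ in its set $U$. The edge is cut only if such a call gives its ends different levels. In that call $e$ is an edge of $H$, so the distances of its ends from $r$ differ by at most $w_e$. Whatever happened in earlier rounds, their levels then differ with probability at most $w_e$. Summing over the rounds, $e$ is cut with probability at most $hw_e=4h^2w_e/\Delta$.

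Each round has at most $|V|$ calls, and each call needs one shortest-path computation. The levels depend only on which of at most $|V|$ explicit intervals contains $\theta$, so every random choice is a finite one. $\square$

**Corollary 3.3** (main theorem). *Let $G$ be a connected graph with edge lengths at least 1 and diameter $D\ge1$.*

1. *If $G$ has no $K_h$ minor and $k\ge2$, then a random $k$-HST approximates $G$ with distortion $8h^2k(1+\log_k D)$.*
2. *If $G$ has no $K_{s,s}$ minor, $D\ge2$ and $k>1$, then a random $k$-HST approximates $G$ with distortion $O(s^2k\log_k D)$.*

*In both cases the tree has diameter at most $2D$ and can be sampled in polynomial time.*

**Proof.** Part 1 follows from Theorems 2.4 and 3.2. Since $K_{2s}$ contains $K_{s,s}$, taking $h=2s$ gives part 2 for $2\le k\le D$. For $k<2$, use the 2-HST: it is also a $k$-HST, and $\log_2D=O(k\log_kD)$. For $k>D$, use the star with leaf set $V$ and edges of length $D/2$, whose distortion is at most $D=O(k\log_kD)$. $\square$

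**Remark.** The assumption on lengths only fixes the scale, as a bound in terms of $\log D$ requires. For arbitrary positive lengths, replace $D$ in the distortion by $D/\min_e w_e$. Planar graphs are covered by $h=5$.

## 4. A lower bound for the grid

Let $G$ be the grid with $n\times n$ vertices and unit edges, where $n\ge2$. It is planar and has diameter $2n-2$. For an edge $e=uv$, write $d_T(e)=d_T(u,v)$.

As in [2,13], we count the edges stretched by at least $r$, for each $r$. We find them using a form of the fact that a tree must stretch some edge of a cycle [15]. Its proof is the usual argument that intersection graphs of subtrees are chordal [9].

**Lemma 4.1.** *If $T$ dominates $G$, then the boundary of every axis-parallel square of side $r\ge 1$ in the grid contains an edge $e$ with $d_T(e)\ge r$.*

**Proof.** For each side of the square, take the union of the paths in $T$ that join the ends of its edges. This gives four subtrees, and those of consecutive sides share a corner. If the top and bottom subtrees are disjoint, some edge of $T$ separates them, and both the left and the right subtree contain that edge. In either case, there are edges $uv$ and $xy$ on opposite sides whose paths in $T$ share a node $z$. Splitting both paths at $z$ gives
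$$d_T(u,v)+d_T(x,y)\ge d_T(u,x)+d_T(v,y)\ge 2r. \qquad\square$$

**Theorem 4.2.** *Every approximation of the $n\times n$ unit grid by a random dominating tree has distortion at least $\frac14\ln n-\frac12$.*

**Proof.** Fix a dominating tree $T$. For $1\le r<n$ there are $(n-r)^2$ squares of side $r$, and each edge lies on the boundary of at most $2r$ of them. By Lemma 4.1, at least $(n-r)^2/(2r)$ edges have $d_T(e)\ge r$. Hence
$$\sum_{e\in E}d_T(e)\ge\sum_{r=1}^{n-1}\frac{(n-r)^2}{2r}\ge\frac{n^2}{2}\ln n-n(n-1).$$
Take expectations over $T$ and divide by $|E|=2n(n-1)$. Some edge then has $\mathbf E[d_T(e)]\ge\frac14\ln n-\frac12$. $\square$

## 5. Obtaining a tree on the original vertices

In applications one may want a tree with no added nodes. The lifting argument of [11,13] applies directly to our trees. The resulting tree need not be an HST or a subgraph of $G$.

**Theorem 5.1.** *Every tree $T$ built in the proof of Theorem 2.4 can be converted into a tree $T'$ with node set $V$ such that $d_G(u,v)\le d_{T'}(u,v)\le2d_T(u,v)$ for all $u,v\in V$.*

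**Proof.** Label each leaf by its vertex and, working upwards, give each internal node the label of one of its children. The nodes with a given label form a path. Contract these paths, and give each remaining edge the length $d_G(x,y)$, where $x$ and $y$ are the labels of its ends. The triangle inequality shows that $T'$ dominates $G$. If the edge joined depths $j-1$ and $j$ in $T$, then $x$ and $y$ share a cluster of $P_{j-1}$. Its new length is therefore at most $\Delta_{j-1}$, which is twice its old length. $\square$
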